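# Rescalable Equivalence of Finite Temporal Causal Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal structural equation models describe how endogenous variables evolve in response to a stream of exogenous values. Gladyshev et al. (2025) gave a polynomial model-checking procedure for them, and defined *rescalable equivalence* to compare a model with one whose clock ticks $k$ times as often. We show that this relation is undecidable on finite models for every fixed $k\ge2$. Moreover, the possible sets of coefficients $k$ relating two finite models are exactly the co-recursively enumerable sets. This holds even if one model is fixed and both have three endogenous variables, with one self-loop as their only cycle.

The published definition is one-directional and does not rescale the exogenous stream, and both features are needed. If the stream is slowed by a fixed factor $c$, the problem is PSPACE-complete for $c=k$ (with equations given as tables) and undecidable for every other $c$. The original problem is decidable if either model is recursive or fully observable.

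## Introduction

Structural equation models are widely used to reason about causes and counterfactuals. Gladyshev et al. (2025) read their equations as update rules, so that a model turns a sequence of exogenous values, called a *context*, into a sequence of endogenous ones. Under this reading feedback loops are unproblematic, and formulas of the temporal causal logic CPLTL can be checked in polynomial time.

One process usually has many models, which may differ in their hidden variables and in their unit of time. The same paper therefore defines *temporal equivalence*, for models with a common clock, and *rescalable equivalence*, for cases such as one model counting minutes and another counting seconds. It gives no procedure for testing either relation, and asks for a notion of (bi)simulation that would establish equivalence.

In this paper we determine how far verification extends from checking one model to comparing two. A finite model is a finite-state machine, so one might expect a product construction to suffice. It does suffice for temporal equivalence, which we show to be PSPACE-complete. For rescalable equivalence no algorithm exists. We construct one model with 40 configurations such that *every* co-recursively enumerable (co-r.e.) set of positive integers is the set of coefficients relating it to some finite model.

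The reason is that the definition stretches interventions by $k$ but leaves the context unchanged. If an intervention copies the context, the second model receives the same sequence twice, with a growing lag between the copies. This lag acts as an unbounded memory.

We also show that the construction is tight in several respects. The problem becomes decidable if either model lacks hidden feedback at its own time scale, or if the number of intervention steps is bounded. It also becomes decidable if initial configurations must be matched in advance, or if the converse direction is required too. Among constant integer rescalings of the context, only the factor $k$ restores decidability.

## Formal Background

We use the definitions of Gladyshev et al. (2025), with lighter notation.

### Temporal Causal Models

A *model* $\mathcal M$ has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables, each variable having a finite range. Let $\Gamma$ be the set of assignments to $\mathcal U$, and let $Q$ be the set of assignments to $\mathcal V$, called *configurations*. The structural equations together form a map $F:\Gamma\times Q\to Q$, which algorithms receive as a table.

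The *dependency graph* has an edge $Z\to Z'$ if the equation of $Z'$ depends on $Z$. The model is *recursive* if this graph has no cycles, where self-loops count as cycles. A set $\mathcal O\subseteq\mathcal V$ of variables is *observable*, and the other endogenous variables are *hidden*.

A *context* is a sequence $u:\mathbb N\to\Gamma$. We write $u[i,j)$ for $u(i)\dots u(j-1)$. An *intervention* is a sequence $a=(a_0,a_1,\dots)$ of partial assignments to $\mathcal O$, all but finitely many of them empty. We write $q[a_t]$ for $q$ overwritten by $a_t$.

**Definition 1 (Computation).** The computation for a context $u$, a default assignment $v\in Q$ and an intervention $a$ is given by
$$\mathcal C(0)=v[a_0],\qquad \mathcal C(t+1)=F(u(t),\mathcal C(t))[a_{t+1}].$$

### Equivalence of Models

Let $\mathcal M_1$ and $\mathcal M_2$ share $\mathcal U$ and $\mathcal O$, and let $k,c$ be positive integers. The intervention $a^{(k)}$ performs $a_i$ at time $ki$ and nothing at other times. The context $u^{(c)}$ is given by $u^{(c)}(t)=u(\lfloor t/c\rfloor)$.

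**Definition 2 (Rescaling).** We write $\mathcal M_1\sqsubseteq_{k,c}\mathcal M_2$ if for all $a,u,v_1$ there is $v_2$ such that
$$\mathcal C_1(i)|_{\mathcal O}=\mathcal C_2(ki)|_{\mathcal O}\quad\text{for all }i\ge1.$$
Here $\mathcal C_1$ is the computation of $\mathcal M_1$ for $(u,v_1,a)$, and $\mathcal C_2$ is that of $\mathcal M_2$ for $(u^{(c)},v_2,a^{(k)})$. We abbreviate $\sqsubseteq_{k,1}$ to $\sqsubseteq_k$.

Thus $\mathcal M_1\sqsubseteq_k\mathcal M_2$ says precisely that $\mathcal M_2$ is *rescalably equivalent* to $\mathcal M_1$ with coefficient $k$ (Gladyshev et al. 2025, Definition 15). *Temporal equivalence* (their Definition 13) is $\sqsubseteq_1$ in both directions. The parameter $c$ is our addition.

**Definition 3 (Spectrum).** $\mathrm{Sp}(\mathcal M_1,\mathcal M_2)=\{k\ge1:\mathcal M_1\sqsubseteq_k\mathcal M_2\}$.

**Observation 1.** *The set of tuples $(\mathcal M_1,\mathcal M_2,k,c)$ with $\mathcal M_1\sqsubseteq_{k,c}\mathcal M_2$ is co-r.e., that is, in $\Pi^0_1$.*

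Indeed, there are finitely many choices of $v_2$. In a counterexample they have all failed by some finite time, so finite prefixes of $u$ and $a$ witness the failure.

## Causal Models That Run Automata

We first translate questions about automata into questions about models. The difficulty is that $v_2$ is unrestricted, so an automaton placed inside $\mathcal M_2$ may start in any state. We handle this with a symbol $\#$ that both starts a run and asks for its verdict. A run started in the wrong place then gives its verdict too early.

Let $\Lambda=\{0,1\}\times\{0,1,\bot\}$. In this section an *automaton* $A$ has a finite state set $S$, a transition function $\delta:S\times\Lambda\to S$, a set of accepting states, and a nonempty set $I$ of initial states. Its language $L(A)$ consists of the words accepted from some initial state. An *accepting sink* is an accepting state fixed by every letter. An unreachable one can always be added.

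**Definition 4 (Automaton model).** The model $\mathcal M(A)$ has one exogenous variable $U\in\{0,1\}$, observable variables $X\in\{0,1,\bot,\#\}$ and $Y\in\{0,1\}$, and a hidden variable $H$ with range
$$S\cup\{\mathrm{start}_\sigma:\sigma\in I\}\cup\{\mathrm{yes},\mathrm{no}\}.$$
Its equations are $X:=\bot$, $\;H:=f(H,U,X)$, and $Y:=1$ iff $f(H,U,X)=\mathrm{yes}$, where $f$ is as follows.

| Value of $H$ | $X=\#$ | $X\ne\#$ |
|---|---|---|
| $\mathrm{start}_\sigma$ | $\sigma$ | no |
| $\sigma\in S$ | yes if $\sigma$ is accepting, otherwise no | $\delta(\sigma,(U,X))$ |
| yes | yes | yes |
| no | no | no |

The only cycle in the dependency graph is the self-loop at $H$.

For $n\ge1$ and $x=x_1\dots x_{n-1}\in\{0,1,\bot\}^{n-1}$, define a word $W_{k,c}(u,x)$ of length $kn-1$. Its $t$-th letter is $(u(\lfloor t/c\rfloor),x_{t/k})$ if $k$ divides $t$, and $(u(\lfloor t/c\rfloor),\bot)$ otherwise.

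**Lemma 1.** *Suppose $B$ has an accepting sink. Then $\mathcal M(A)\sqsubseteq_{k,c}\mathcal M(B)$ iff, for all $u$ and $x$,*
$$W_{1,1}(u,x)\in L(A)\ \Longrightarrow\ W_{k,c}(u,x)\in L(B).\tag{1}$$

*Proof.* Say that a computation *fires* at the first time $t\ge1$ with $H=\mathrm{yes}$. At a positive time when $Y$ is not intervened on, $Y=1$ iff the computation has fired by then. No equation reads $Y$, and the two computations always agree on $X$ at the compared times. Hence they agree on $\mathcal O$ provided that
$$\text{for all }i\ge1:\quad \mathcal C_1\text{ has fired by time }i\iff\mathcal C_2\text{ has fired by time }ki.\tag{2}$$
If $a$ does not touch $Y$, then (2) is also necessary. Note that (2) holds if neither computation fires, or if they fire at times $n+1$ and $kn+1$ for some $n\ge0$.

Assume (1), and let $a,u,v_1$ be given. Let $v_2$ agree with $v_1$ on $X$ and $Y$. If $\mathcal C_1$ never fires, put $H=\mathrm{no}$ in $v_2$. Otherwise $\mathcal C_1$ fires at some time $n+1$, and there are three cases for the value of $H$ in $v_1$.

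- It is yes. Then $n=0$, and we choose yes.
- It is a state of $A$. Then $n$ is the first time with $X=\#$, and we choose the accepting sink of $B$.
- It is $\mathrm{start}_\sigma$. Then $X$ spells $\#x\#$ at times $0,\dots,n$, with $W_{1,1}(u,x)\in L(A)$. By (1), $B$ accepts $W_{k,c}(u,x)$ from some initial state $\tau$, and we choose $\mathrm{start}_\tau$.

In each case $\mathcal C_2$ fires at time $kn+1$.

Conversely, suppose $A$ accepts $W_{1,1}(u,x)$ from an initial state $\sigma$, but $W_{k,c}(u,x)\notin L(B)$. Let $a$ write $\#x\#$ into $X$ at times $0,\dots,n$, and put $H=\mathrm{start}_\sigma$ in $v_1$. Then $\mathcal C_1$ fires at time $n+1\ge2$. If $v_2$ sets $H$ to yes or to an accepting state, then $\mathcal C_2$ fires at time 1, and (2) fails for $i=1$. For every other value of $H$, the computation $\mathcal C_2$ never fires, and (2) fails for $i=n+1$. ∎

**Example 1 (Comparator).** Let $\mathcal M_*=\mathcal M(A_=)$, where $A_=$ is the two-state automaton for $\{(0,0),(1,1)\}^*$. This model has 40 configurations. Started properly, it reports whether the bits written into $X$ between two symbols $\#$ were equal to the simultaneous values of $U$.

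When the comparator's test succeeds, the second model reads a prefix of the following word.

**Definition 5 (Echo).** The *echo* $E_{k,c}(u)$ is the infinite word whose $t$-th letter, for $t\ge1$, is $(u(\lfloor t/c\rfloor),u(t/k))$ if $k$ divides $t$, and $(u(\lfloor t/c\rfloor),\bot)$ otherwise. A letter is *marked* if its second component is not $\bot$.

For a regular language $L\subseteq\Lambda^*$, put $\mathcal M_L=\mathcal M(B)$, where $B$ has one initial state and an accepting sink, and accepts the words with no prefix in $L$.

**Corollary 1.** *$\mathcal M_*\sqsubseteq_{k,c}\mathcal M_L$ iff no echo $E_{k,c}(u)$ has a prefix in $L$.*

*Proof.* We have $W_{1,1}(u,x)\in L(A_=)$ iff $x=u[1,n)$. The corresponding words $W_{k,c}(u,x)$ are the prefixes of $E_{k,c}(u)$ of lengths $kn-1$, for $n\ge1$. Apply Lemma 1. ∎

## Undecidability of Rescalable Equivalence

Informally, when $c\ne k$ an automaton reading an echo sees each bit once early and once late. We lay out a run of a Turing machine so that the late copy of each configuration arrives together with the early copy of the next. The automaton can then check the run symbol by symbol. It can also use the spacing of the marked letters to force the machine's input to be $k$.

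**Lemma 2.** *Let $T$ be a deterministic Turing machine with unary input.*

*(a) From $T$ and $c\ne k$ one can compute a regular language $L$ such that some $E_{k,c}(u)$ has a prefix in $L$ iff $T$ accepts the empty input.*

*(b) From $T$ alone one can compute a regular language $L$ such that, for every $k\ge1$, some $E_{k,1}(u)$ has a prefix in $L$ iff $k\ge2$ and $T$ accepts $1^k$.*

*Proof.* **Runs.** We may assume that $T$ has one tape, starts in state $q_0$ on a left end marker $\triangleright$, and never moves left of it. Let $\Delta$ consist of the tape symbols (including the blank $\square$), the pairs of a state and a tape symbol, and a separator $\diamond$.

Let $g:\Delta^3\to\Delta$ be the usual rule giving the next content of a cell from the cell and its two neighbours. It leaves halted configurations unchanged. It also leaves $\diamond$ unchanged, so a head stepping onto $\diamond$ disappears. For $m,\ell\ge0$ and $s=m+\ell+2$, put $z_0=\square$ and
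$$z_1\dots z_s=\diamond\,(q_0,\triangleright)\,1^m\,\square^\ell,\qquad z_{j+s}=g(z_{j-1},z_j,z_{j+1})\quad(j\ge1).\tag{3}$$
The successive blocks of length $s$ are the configurations of $T$ on $1^m$ for as long as the head stays inside the block. After that they contain no head. So $T$ accepts $1^m$ iff, for some $\ell$, some $z_r$ contains the accepting state.

**Tokens.** Fix a bijection $\nu:\Delta\to\{1,\dots,d\}$ and put $G=d+1$. A *token* of $u$ is a maximal nonempty run of 1s in $u(1)u(2)\dots$, together with the 0 that follows it. Its *position* is the index of this 0. The token $1^{\nu(y)}0$ *spells* $y$. Write $p_1<p_2<\cdots$ for the positions of the tokens and $y_1,y_2,\dots$ for the symbols they spell.

For $p\ge1$, the bit $u(p)$ occurs in the first component of letter $cp$ of the echo, and in the second component of letter $kp$. A finite automaton finds the former occurrences by counting modulo $c$. The latter are the marked letters, which it recognises without knowing $k$. It decodes the two copies separately, rejecting if it meets more than $d$ consecutive 1s in either.

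Put $\alpha=\min(c,k)$ and $\beta=\max(c,k)$. The automaton finishes reading token $j$ twice: in an *early event* $\mathsf e$ at time $\alpha p_j$, and in a *late event* $\mathsf l$ at time $\beta p_j$. In (a) it knows which component is early. In (b) it rejects if the first letter is marked, which happens iff $k=1$. Otherwise the first component is the early one.

**The language.** A word belongs to $L$ if it is not rejected as above and the following hold for some $s\ge2$ and $r\ge1$.

1. No two events coincide, and the sequence of events is $\mathsf e^s(\mathsf{le})^r$.
2. The first $s$ early symbols form a word $\diamond(q_0,\triangleright)1^m\square^\ell$.
3. $y_{j+s}=g(y_{j-1},y_j,y_{j+1})$ for $1\le j<r$, where $y_0=\square$.
4. The last late symbol $y_r$ contains the accepting state.
5. In (a), $m=0$. In (b), the early events of tokens $2,\dots,m+2$ occur at intervals of exactly $G$ letters. The first and last of them occur at marked letters, with exactly $G-1$ marked letters strictly in between.

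By condition 1, the $j$-th pair $\mathsf{le}$ delivers $y_j$ and then $y_{j+s}$. So condition 3 is tested at late event $j+1$, using only the last three late symbols and the last early symbol. The other conditions also need only finite memory, and in particular $s$ is never stored. Hence $L$ is regular and can be computed.

**Soundness.** Suppose a prefix of an echo is in $L$. Conditions 2 and 3 give $y_j=z_j$ for $j\le s+r-1$, by induction on $j$. By condition 4, $T$ accepts $1^m$. In (a) we have $m=0$. In (b), marked letters are $k$ apart, so condition 5 gives $Gm=Gk$, and hence $m=k$.

**Completeness.** Suppose $T$ accepts $1^m$, where $m=0$ in (a) and $m=k\ge2$ in (b). Choose $\ell$ and $r$ such that $z_r$ in (3) contains the accepting state. Put $\rho=\beta/\alpha>1$ and define
$$p_j=P+(j-2)G\quad(1\le j\le s),\qquad p_{j+s}=\lfloor\rho p_j\rfloor+1\quad(j\ge1).$$
Here $P$ is a multiple of $k$ large enough that $p_1\ge G$ and $\rho p_1\ge p_s+G$.

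All gaps $p_{j+1}-p_j$ are at least $G$. For $j\le s$ this follows from the definition and the choice of $P$. For later gaps it follows by induction from
$$p_{j+s+1}-p_{j+s}\ge\lfloor\rho(p_{j+1}-p_j)\rfloor\ge G.$$
Tokens have length at most $G$. So there is a context $u$ whose tokens spell $z_1,z_2,\dots$ at these positions, with 0s elsewhere.

We have $p_s<\rho p_1$ and $\rho p_j<p_{j+s}\le\rho p_j+1<\rho p_{j+1}$. Multiplying by $\alpha$ gives
$$\alpha p_1<\dots<\alpha p_s<\beta p_1<\alpha p_{s+1}<\beta p_2<\alpha p_{s+2}<\cdots.$$
Thus the prefix of the echo of length $\alpha p_{s+r}$ satisfies conditions 1–4. In (b), condition 5 holds because $\alpha=1$, $p_2=P$ and $p_{k+2}=P+kG$. ∎

We can now prove the main result.

**Theorem 1.** *For a set $K$ of positive integers, the following are equivalent:*

1. *$K$ is co-r.e.;*
2. *$K=\mathrm{Sp}(\mathcal M_1,\mathcal M_2)$ for some finite models $\mathcal M_1,\mathcal M_2$;*
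3. *$K=\mathrm{Sp}(\mathcal M_*,\mathcal M)$ for a finite model $\mathcal M$ with one binary exogenous variable and three endogenous variables, whose only cycle is one self-loop.*

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Observation 1. Assume 1, and let $T$ accept $1^k$ iff $k\notin K$. Take $L$ from Lemma 2(b). By Corollary 1, $\mathrm{Sp}(\mathcal M_*,\mathcal M_L)=K\cup\{1\}$.

If $1\notin K$, add to $L$ all words consisting of one marked letter. An echo $E_{k,1}(u)$ begins with a marked letter iff $k=1$, so this removes exactly 1 from the spectrum. ∎

**Example 2 (Primes).** There is a finite model that is rescalably equivalent to the comparator with coefficient $k$ if and only if $k$ is prime.

**Corollary 2.** *The following hold for finite models, already with $\mathcal M_1=\mathcal M_*$.*

1. *For each fixed $k\ge2$, deciding $\mathcal M_1\sqsubseteq_k\mathcal M_2$ is $\Pi^0_1$-complete. Hence no system of finite, algorithmically checkable certificates is sound and complete for $\sqsubseteq_k$.*
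2. *Deciding whether $\mathcal M_1\sqsubseteq_k\mathcal M_2$ for some $k\ge1$ is $\Sigma^0_2$-complete.*
3. *The least such $k$, when one exists, has no computable bound in the size of the models.*

*Proof.* The upper bounds follow from Observation 1. The proof of Theorem 1 computes from $T$ a model with spectrum $\{k\ge2:T\text{ does not accept }1^k\}$. Non-acceptance of a fixed input is $\Pi^0_1$-complete, and non-acceptance of some input is $\Sigma^0_2$-complete (Rogers 1967). Sound and complete certificates would make the first problem recursively enumerable. A computable bound on $k$ would put the second problem in $\Pi^0_1$. ∎

## Rescaling the Context

It is natural to amend the definition by slowing the context down as well. This helps only if the two factors match exactly.

**Theorem 2.** *Fix $k,c\ge1$. For finite models given as tables, deciding $\mathcal M_1\sqsubseteq_{k,c}\mathcal M_2$ is PSPACE-complete if $c=k$, and $\Pi^0_1$-complete otherwise. Temporal equivalence of such models is PSPACE-complete.*

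*Proof.* For $c\ne k$, combine Observation 1, Corollary 1 and Lemma 2(a).

Let $c=k$. In the $k$ steps from time $ki$, the model $\mathcal M_2$ reads only the letter $u(i)$. Write $F_2^k(\gamma,\cdot)$ for the $k$-th iterate of $F_2(\gamma,\cdot)$. We search for a counterexample nondeterministically. We store $q=\mathcal C_1(i)$ and the set $Z$ of configurations $\mathcal C_2(ki)$ of those computations that have agreed with $\mathcal C_1$ so far.

First guess $v_1$ and $a_0$, and put $q=v_1[a_0]$ and $Z=\{v[a_0]:v\in Q_2\}$. At each step, guess $\gamma\in\Gamma$ and a partial assignment $b$. Replace $q$ by $F_1(\gamma,q)[b]$ and each $z\in Z$ by $F_2^k(\gamma,z)[b]$. Then delete from $Z$ the configurations that differ from $q$ on $\mathcal O$. A counterexample exists iff $Z$ can become empty, so the problem is in PSPACE by Savitch's theorem.

For hardness, recall that it is PSPACE-complete to decide whether deterministic finite automata $D_1,\dots,D_r$ over $\{0,1\}$ accept a common word (Kozen 1977). Let $B$ be the disjoint union of their complements, with $r$ initial states and an added accepting sink. It reads second components and skips $\bot$. Let $A$ be the one-state automaton accepting everything. Both $\mathcal M(A)$ and $\mathcal M(B)$ have polynomial size.

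By Lemma 1, $\mathcal M(A)\sqsubseteq_{k,k}\mathcal M(B)$ iff the $D_j$ accept no common word. The same lemma shows that $\mathcal M(B)\sqsubseteq_1\mathcal M(A)$ always holds, so the reduction also applies to temporal equivalence. ∎

In particular, unless NP = PSPACE, no notion of bisimulation with polynomial-size witnesses checkable in polynomial time can characterise temporal equivalence.

## Decidable Cases

We return to the original relation $\sqsubseteq_k$ and show that the other main ingredients of Theorem 1 are needed too.

### Hidden Feedback and Repeated Interventions

**Definition 6 (Hidden feedback).** The *scale-$\kappa$ graph* of a model has the hidden variables as vertices. It has an edge $Z\to Z'$ if the dependency graph has a walk of length exactly $\kappa$ from $Z$ to $Z'$. The model has *hidden feedback at scale $\kappa$* if this graph has a cycle.

Recursive models and fully observable models have no hidden feedback at any scale. We use the following standard fact about monadic second-order logic (MSO).

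**Lemma 3 (after Büchi 1962).** *From an MSO formula over $(\mathbb N,<)$ whose free variables are all first-order, one can compute an equivalent formula of Presburger arithmetic.*

*Proof.* By Büchi's theorem, the formula corresponds to an automaton on infinite words in which the values of the variables are labelled positions. Fix the relative order of these positions, and the states just before and after each of them. There are finitely many choices. Discard those in which a transition at a labelled position is missing, or the unlabelled tail is not accepted. For each remaining choice, a run exists iff the length of each unlabelled gap belongs to a certain unary regular language. Such sets of lengths are effectively ultimately periodic, and hence Presburger-definable. ∎

**Theorem 3.** *Let finite models $\mathcal M_1,\mathcal M_2$ and $k\ge1$ be given.*

*(a) The relation $\mathcal M_1\sqsubseteq_k\mathcal M_2$ is decidable if $\mathcal M_1$ has no hidden feedback at scale 1, or $\mathcal M_2$ has none at scale $k$.*

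*(b) For arbitrary finite models and a given $N$, it is decidable whether the condition defining $\sqsubseteq_k$ holds for all interventions with at most $N$ nonempty steps.*

*Proof.* Sequences over finite alphabets can be coded by set variables. Definition 1 then defines a computation in MSO from its context and intervention.

(a) Let $\mathcal M$ be the model without hidden feedback and $\mathcal M'$ the other one. Let $\kappa$ and $\lambda$ be their respective scales, where $\mathcal M_1$ has scale 1 and $\mathcal M_2$ has scale $k$. Put $o(i)=\mathcal C(\kappa i)|_{\mathcal O}$ and $o'(i)=\mathcal C'(\lambda i)|_{\mathcal O}$. Let $\mathcal M$ have $h$ hidden variables, and put $D=h+1$.

No intervention acts on $\mathcal M$ strictly between times $\kappa i$ and $\kappa(i+1)$. So the value of a hidden variable at time $\kappa(i+1)$ is determined by the intervening context, by $o(i)$, and by the values at time $\kappa i$ of its predecessors in the scale-$\kappa$ graph. This graph is acyclic, so $h$ rounds of substitution eliminate all earlier hidden values. We can therefore compute a function $\Phi$ such that, in every computation,
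$$o(i)=\Phi\big(u[\kappa(i-D),\kappa i),\,o(i-D),\dots,o(i-1)\big)[a_i]\qquad(i>D).\tag{4}$$
By induction, $o$ and $o'$ agree at all $i\ge1$ iff they agree at $1,\dots,D$ and $o'$ also satisfies (4).

Let $b$ range over the interventions supported on multiples of $\lambda$, which is an MSO condition. It stands for $a^{(\lambda)}$. For default assignments $v_1,v_2$, let $\mathrm{Bad}_{v_1,v_2}(u,b,y,z)$ say that $o$ and $o'$ differ at one of $1,\dots,D$, or that
$$\mathcal C'(y)|_{\mathcal O}\ne\Phi\big(u[z-\kappa D,z),\,\mathcal C'(y-\lambda D)|_{\mathcal O},\dots,\mathcal C'(y-\lambda)|_{\mathcal O}\big)[b_y].$$
The first alternative depends on bounded prefixes of $u$ and $b$. The second refers to $\mathcal C'$, $b$ and $u$ at fixed offsets from $y$ and $z$. Hence
$$\varphi\big((y_v,z_v)_{v\in Q_2}\big)\;=\;\exists u\,\exists b\bigvee_{v_1\in Q_1}\ \bigwedge_{v\in Q_2}\mathrm{Bad}_{v_1,v}(u,b,y_v,z_v)$$
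is an MSO formula with only first-order free variables.

Now $\mathcal M_1\sqsubseteq_k\mathcal M_2$ fails iff there are integers $i_v>D$ such that $\varphi$ holds with $y_v=\lambda i_v$ and $z_v=\kappa i_v$. By Lemma 3 this is a sentence of Presburger arithmetic, which is decidable.

(b) There are finitely many lists $b_1,\dots,b_r$ of partial assignments with $r\le N$. For each list, write an MSO formula with free variables $t_j,t'_j$ for $j\le r$, and $y_v,y'_v$ for $v\in Q_2$. It says that there are $u$ and $v_1$ such that, for every $v\in Q_2$, the following differ on $\mathcal O$:

- the configuration at time $y_v$ of $\mathcal M_1$, started from $v_1$, with each $b_j$ applied at time $t_j$;
- the configuration at time $y'_v$ of $\mathcal M_2$, started from $v$, with each $b_j$ applied at time $t'_j$.

Apply Lemma 3, and add the constraints $t_1<\dots<t_r$, $\;t'_j=kt_j$, $\;y_v\ge1$ and $y'_v=ky_v$. A counterexample exists iff one of the resulting Presburger formulas is satisfiable. ∎

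So the self-loop in Theorem 1 is needed in both models. Also, by (b) and Corollary 2, for fixed $k\ge2$ there is no computable bound on the number of intervention steps needed to refute $\sqsubseteq_k$.

### Uniform and Two-Sided Rescaling

Say that $\mathcal M_1\sqsubseteq_k\mathcal M_2$ holds *uniformly* if $v_2$ can be chosen as a function of $v_1$ alone. This is what a simulation relation between configurations would provide. Say that it holds *two-sidedly* if it holds and, for all $a,u,v_2$, some $v_1$ gives the agreement in Definition 2. For $k\ge2$ both variants are decidable, because they force the context to become irrelevant.

A *$k$-reader* is a deterministic finite-state machine with one initial state. At step $i\ge1$ it reads $u[k(i-1),ki)$ and $a_i$, and emits an output determined by its new state. Two readers *agree* if they emit the same outputs for all $u$ and $a$. The next lemma is a variant of results of Bird (1973) and Carton (2007), and we prove it directly.

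**Lemma 4.** *Let $k\ge2$, let $R_1$ be a 1-reader, and let $R_2$ be a $k$-reader with $n$ states. If they agree, their outputs depend only on $a$ and $u[0,kn^2)$. Agreement is decidable.*

*Proof.* Put $m=n^2$ and suppose the readers agree. Fix $u[0,km)$ and $a_1,\dots,a_m$, and let $q$ be the state that $R_2$ reaches on them. The first $2m$ outputs of $R_1$ depend only on $a$ and $u[0,2m)$, and $2m\le km$. So for $m$ steps from $q$, the outputs of $R_2$ do not depend on the further context.

Run two copies of $R_2$ from $(q,q)$, with the same intervention and independent contexts. Every reachable pair of states is reachable in fewer than $m$ steps, so its two states have equal outputs. This proves the first claim.

Now fix $\gamma\in\Gamma$ and put $u^\flat=u[0,km)\gamma\gamma\cdots$. By the first claim, the readers agree iff the following hold for all $u$ and $a$:

- each reader emits the same outputs on $(u,a)$ as on $(u^\flat,a)$;
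- the two readers emit the same outputs on $(u^\flat,a)$.

There are finitely many contexts $u^\flat$. For each of them, each condition compares two finite-state machines running in lockstep, of which at most one reads an unknown context. This is a finite reachability problem. ∎

**Theorem 4.** *For finite models and $k\ge2$, it is decidable whether $\mathcal M_1\sqsubseteq_k\mathcal M_2$ holds uniformly, and whether it holds two-sidedly. Moreover, one can compute $n_0$ with the following properties. In the uniform case, the observed sequence $(\mathcal C_1(i)|_{\mathcal O})_{i\ge1}$ depends only on $v_1$, $a$ and $u[0,n_0)$. In the two-sided case, the set of these sequences over all $v_1$ depends only on $a$ and $u[0,n_0)$.*

*Proof.* Started at $v_1[a_0]$ and $v_2[a_0]$, the models are a 1-reader and a $k$-reader that emit their observable values. The uniform relation holds iff for every $v_1$ there is $v_2$ such that these readers agree for every $a_0$. Lemma 4 gives both claims in this case.

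For the two-sided case, fix $a_0$. Given $u$ and $a$, let $\mathrm{Obs}_j(i)$ be the set of sequences of the first $i$ compared observations of $\mathcal M_j$, over all default assignments. The two-sided relation says that the models always have the same set of infinite observed sequences. Since these sets are finite, they are equal iff $\mathrm{Obs}_1(i)=\mathrm{Obs}_2(i)$ for all $i$.

Fix an order on the assignments to $\mathcal O$. We build a reader that runs $\mathcal M_j$ from all default assignments $v$ at once. For each $v$, it stores the current configuration and the lexicographic rank $r_i(v)$ in $\mathrm{Obs}_j(i)$ of the sequence observed from $v$. Initially all ranks are 1. At step $i$ it stores and emits the set of pairs $(r_{i-1}(v),o_v(i))$, where $o_v(i)$ is the new observation from $v$.

The new rank $r_i(v)$ is the lexicographic rank of $v$'s pair in this set. Ranks are at most $|Q_j|$, so finitely many states suffice. Given $\mathrm{Obs}_j(i-1)$, the emitted set and $\mathrm{Obs}_j(i)$ determine each other. By induction on $i$, the two-sided relation holds iff these readers agree for every $a_0$. Apply Lemma 4 again. ∎

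For instance, suppose $\mathcal M_1$ has an observable variable that copies a binary exogenous one. Then no finite model rescales it uniformly or two-sidedly with any $k\ge2$.

## Related Work

The models and both equivalences are due to Gladyshev et al. (2025), who build on the static equivalences of Beckers (2021). Rubenstein et al. (2017) study the related notion of exact transformation. We know of no earlier decidability or complexity result for temporal or rescalable equivalence. For static acyclic Boolean models, Khanzadeh et al. (2026) show that the existence of a separating query of bounded cost is NP-complete.

The closest work on the computational power of these models is that of Gladyshev, Alechina and Logan (2026). They encode linear bounded automata in finite models whose size grows with the tape, and Turing machines in models with infinitely many variables. Theorem 1 uses three endogenous variables of finite range per model, and the unbounded tape arises only from comparing the two models.

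Obtaining undecidability by reading one sequence at two speeds is a classical idea. It underlies the undecidability of monadic successor arithmetic with doubling and similar functions (Robinson 1958; Elgot and Rabin 1966; Thomas 1975). Lemma 2 adapts it and makes the speed ratio the input of the simulated machine. Those results do not by themselves settle our problem, since rescalable equivalence only compares outputs, and without a choice of default assignment this comparison is decidable. Lemma 1 uses that choice to combine the tests made by the two models. Two candidates $v_2$ for each $v_1$ suffice in Theorem 1, whereas one does not, by Theorem 4.

The contrast between Theorems 1 and 4 parallels deterministic two-tape automata, for which disjointness is undecidable (Rabin and Scott 1959) and equivalence is decidable (Bird 1973). Carton (2007) showed that a relation which is synchronous at two different ratios is recognizable. The PSPACE part of Theorem 2 uses standard techniques, similar to those for state verification in finite-state machines (Lee and Yannakakis 1994).

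## Discussion

Efficient model-checking for temporal causal models does not extend to comparing them. Temporal equivalence is PSPACE-complete. Rescalable equivalence, as published, is undecidable for every $k\ge2$, and its spectra obey no restriction beyond being co-r.e. Any sound, effectively checkable notion of simulation for it must therefore be incomplete.

These results support replacing $\sqsubseteq_k$ by $\sqsubseteq_{k,k}$. The two relations coincide when there are no exogenous variables. Every model has a $(k,k)$-rescaling, obtained by adding a hidden counter modulo $k$ and holding all other values fixed except at the last step of each period. The iterates $F_2^k(\gamma,\cdot)$ are ultimately periodic in $k$, so under this definition the set of valid coefficients is effectively ultimately periodic too.

Two questions remain open. We have not determined the complexity of the decidable cases in Theorems 3 and 4. Also, our models use the absorbing values yes and no, and we do not know whether $\sqsubseteq_k$ stays undecidable when every configuration of each model can be reached from every other.

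## References

Beckers, S. 2021. Equivalent causal models. In *AAAI*.

Bird, M. 1973. The equivalence problem for deterministic two-tape automata. *J. Comput. Syst. Sci.* 7.

Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press.

Carton, O. 2007. The growth ratio of synchronous rational relations is unique. *Theor. Comput. Sci.* 376.

Elgot, C. C.; and Rabin, M. O. 1966. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symb. Logic* 31.

Gladyshev, M.; Alechina, N.; Dastani, M.; Doder, D.; and Logan, B. 2025. Temporal causal reasoning with (non-recursive) structural equation models. In *AAAI*. Extended version: arXiv:2501.10190.

Gladyshev, M.; Alechina, N.; and Logan, B. 2026. Temporal causal models as a model of computation. arXiv:2605.06292.

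Khanzadeh, S.; Platnick, D.; Alirezaie, M.; and Rahnama, H. 2026. Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247.

Kozen, D. 1977. Lower bounds for natural proof systems. In *FOCS*.

Lee, D.; and Yannakakis, M. 1994. Testing finite-state machines: state identification and verification. *IEEE Trans. Computers* 43.

Rabin, M. O.; and Scott, D. 1959. Finite automata and their decision problems. *IBM J. Res. Dev.* 3.

Robinson, R. M. 1958. Restricted set-theoretical definitions in arithmetic. *Proc. Amer. Math. Soc.* 9.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Rubenstein, P. K.; et al. 2017. Causal consistency of structural equation models. In *UAI*.

Thomas, W. 1975. A note on undecidable extensions of monadic second order successor arithmetic. *Arch. Math. Logik* 17.
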